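\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rt}{\widetilde{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\TV}{TV}
\journal{ArXiv}

\begin{document}
\begin{frontmatter}

\title{Logarithmic-Time Consensus in Multiplex Networks with a Sparse Random Layer and No Dominant Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study opinion averaging among $n$ agents on two layers. Layer 1 is always active and is given by any stochastic matrix in which the largest influence of a single agent, measured by a PageRank vector, tends to zero. It needs no connectivity, self-loops, reciprocity, balance or degree bound. On layer 2, every agent listens to $d\geq2$ uniformly random agents, drawn once. This layer has weight $\theta$ and is active every $p$th step, with $d,\theta,p$ fixed. We prove that, with high probability, consensus is reached, the convergence factor per period is at most $1-\theta+\theta/\sqrt d+o(1)$, and the worst-case time to consensus is at most $(1+o(1))\,p\log n/(\theta\log d)$. The last constant is optimal. If all influences are at most $n^{-1+o(1)}$ and a moment condition holds, we determine the time to consensus to first order through an explicit entropy of layer 1. Turning a typical agent into a leader raises the time from logarithmic to at least linear, while making layer 1 bidirectional can change it in either direction.
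\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Introduction}

People receive opinions through channels that run at different frequencies. Daily contacts form a structured network, which may be hierarchical or split into closed communities. Occasional contacts are few and largely accidental. A basic question is how much the second kind of contact can do to bring a population to agreement.

Talebi, Haeri Boroujeni and Razi \cite{talebi} modeled this situation by a coordination game on two layers, of which the second is active only at even times. They gave sufficient conditions for consensus when agents may ignore their own opinions, and showed that a spanning tree in the union of the layers is not enough. They expressed the convergence rate through the second eigenvalue modulus $\lambda_2(C)$ of the matrix $C$ of one period, and examined its size by experiment. A sparse random second layer was placed over three very different first layers. In all three cases the leaderless network agreed quickly, and a leader slowed it down.

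We show that a sparse random layer produces this behavior with almost no help from the first layer. Let every agent have $d\geq 2$ independent uniformly random neighbors on layer 2, which has weight $\theta\in(0,1)$ and is active every $p$th step. The dynamics of \cite{talebi} is the case $p=2$, $\theta=1/2$. We assume only that no agent keeps a positive share of the influence on layer 1 as $n\to\infty$ (Assumption~\ref{as:1}). The following then hold with high probability.
\begin{itemize}
\item Consensus is reached and $\lambda_2(C)\leq1-\theta+\theta/\sqrt d+o(1)$ (Theorem~\ref{thm:gap}).
\item For all initial opinions, all agents agree up to any fixed tolerance after $(1+o(1))\,p\log n/(\theta\log d)$ steps (Theorem~\ref{thm:time}). This constant is optimal.
\item Under a stronger bound on influence and a moment condition (Assumption~\ref{as:2}), the time to consensus equals $(1+o(1))\,p\log n/(\theta h)$, where $h\geq \log d$ is an explicit entropy (Theorem~\ref{thm:entropy}).
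\item If a typical agent becomes a leader, the time is at least of order $n$ (Theorem~\ref{thm:leader}).
\end{itemize}
Our second layer is mono-directional and gives every agent the same number of neighbors, whereas the experiments in \cite{talebi} draw its links independently. We do not prove a matching lower bound on $\lambda_2(C)$.

The difficulty is that the layers contract different norms. The random layer contracts a typical vector in the Euclidean norm, but the Euclidean operator norm of layer 1 may be a power of $n$. The stationary distribution is unknown and may sit almost entirely on a tiny set of agents. We therefore avoid operator norms. We bound the second moments of a determinant and of its adjugate using only the Euclidean lengths of single rows, which are at most one for every stochastic matrix.

Related work is discussed next, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:conv} proves consensus and the eigenvalue bound. Section~\ref{sec:rate} treats the time to consensus, Section~\ref{sec:leader} treats leaders and reciprocal links, and Section~\ref{sec:concl} concludes.

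\subsection{Related Work}

Conditions for consensus without self-loops appear in \cite{nowak,talebi}, and coordination games with switching layers are studied further in \cite{shiu}. Such conditions do not make consensus fast, since equal-neighbor averaging on a directed graph can take exponential time \cite{olshevsky}. At the other extreme, if every agent gives weight $\theta$ to the average of the \emph{whole} population, then $\lambda_2\leq1-\theta$ for any network. This is the classical bound for the Google matrix \cite{haveliwala}. Theorem~\ref{thm:gap} says that, under Assumption~\ref{as:1}, $d$ frozen random links per agent replace the global average at the cost $\theta/\sqrt d$.

For sparse random digraphs with no deterministic layer, second eigenvalue bounds are proved in \cite{coste1,coste2}, and matching lower bounds were recently obtained in \cite{costezhu,bordenavezhu}. The reference \cite{bcs} established cutoff at the entropic time for sparse chains whose rows are independent and have exchangeable entries.

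The results known to us that combine a deterministic network with a sparse random one restrict the former. The references \cite{krs,hss} treat undirected graphs of bounded degeneracy or degree. The references \cite{bqz,timhadjelt,bhp} combine a doubly stochastic matrix with a random permutation, so the stationary distribution is uniform. The closest work is \cite{dubail}, which mixes a non-reversible chain with a randomly relabeled second chain. It assumes that positive entries are bounded below, that column sums are bounded, and that for most states every transition can be reversed in boundedly many steps. It proves cutoff from typical states and a polylogarithmic bound from the worst state, and shows that the latter need not be logarithmic in that model. Our random layer is different. For it, Theorems~\ref{thm:gap} and \ref{thm:time} need none of these hypotheses and cover the worst state.

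Two known ideas enter our proofs. Excluding outlying eigenvalues through tightness of the characteristic polynomial and traces of fixed powers is the method of \cite{bcgz}, adapted to sparse matrices in \cite{coste2}. We use it in two complex variables and in the presence of a deterministic matrix of unbounded rank and norm. The analysis of path weights in Theorem~\ref{thm:entropy} follows the entropic method of \cite{bcs}.

\section{Model and Preliminaries}\label{sec:model}

\subsection{The multiplex network}

The agents are $1,\ldots,n$. Layer 1 is a deterministic row stochastic matrix $\A_1$, which depends on $n$. For layer 2, every agent owns $d$ \emph{slots}, and $o(\sigma)$ denotes the owner of slot $\sigma$. Each slot is filled with an independent uniformly random agent $g(\sigma)$, and
\[
[\A_2]_{ij}=\tfrac1d\,\#\{\sigma:\ o(\sigma)=i,\ g(\sigma)=j\}.
\]
The integers $d\geq2$ and $p\geq1$ and the weight $\theta\in(0,1)$ are fixed. Limits are taken as $n\to\infty$, and \emph{with high probability} (w.h.p.) means with probability tending to one.

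Distributions are row vectors. We write $\e_i$ for the $i$th unit row, $u$ for the uniform distribution, $\one$ for the all-ones column, and $\TV(y,y')=\frac12\|y-y'\|_1$.

\subsection{The adjacency matrices}

The matrix used at step $t$ is $A(t)=(1-\theta)\A_1+\theta\A_2$ if $p$ divides $t$, and $A(t)=\A_1$ otherwise. A \emph{round} consists of $p$ steps and has the matrix
\begin{equation}\label{eq:C}
C=A(p)\cdots A(1)=(1-\theta)K+\theta\A_2L,\qquad K=\A_1^p,\quad L=\A_1^{p-1}.
\end{equation}
Put $\Rt=\A_2-\one u$ and $w=uL$, so that $\A_2L=\Rt L+\one w$. The rows of $\Rt$ are independent, identically distributed (i.i.d.) and centered. The space of row vectors with zero sum is invariant under $K$ and $\A_2L$, and on it $\A_2L$ acts as $\Rt L$. The spectral radius of $C$ on this space is the second eigenvalue modulus $\lambda_2(C)$.

\subsection{Agents' opinion dynamics}

Opinions evolve by $\mathbf x(t)=A(t)\mathbf x(t-1)$. Consensus is reached from every initial profile exactly when $\lambda_2(C)<1$. Then $C^t\to\one\pi$ for a distribution $\pi$, and $C$ is called SIA (stochastic, indecomposable and aperiodic).

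For $\varepsilon\in(0,1)$, let $T_\varepsilon$ be the first $t$ at which every row of $A(t)\cdots A(1)$ is within $\TV$ distance $\varepsilon$ of $\pi$, with $T_\varepsilon=\infty$ if $C$ is not SIA. This is the worst-case time to consensus of \cite{talebi}: from then on, every profile in $[0,10]^n$ is within $10\varepsilon$ of its limit. Let $\tau_\varepsilon$ be the same time for $C^t$. The largest distance is non-increasing, so
\begin{equation}\label{eq:Ttau}
p(\tau_\varepsilon-1)\leq T_\varepsilon\leq p\tau_\varepsilon .
\end{equation}

We view $C$ as the transition matrix of a \emph{walk}. In each round the walk moves according to $K$ with probability $1-\theta$. Otherwise it \emph{jumps}: it uses a uniformly chosen slot $\sigma$ of its current agent and moves to a position with law $\e_{g(\sigma)}L$. A walk with initial law $\e_vL$ is said to be \emph{launched} at $v$, so a jump through $\sigma$ launches the walk at $g(\sigma)$. A walk launched at $v$ makes its next jump from agent $i$ with probability $H_{vi}$, where
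\[
H=\theta L\big(I-(1-\theta)K\big)^{-1}.
\]
Define
\[
\mu=uH,\qquad \kappa=\max_i\mu_i,\qquad h=\log d-\frac1n\sum_{v,i}H_{vi}\log H_{vi}.
\]
These quantities do not depend on $g$. The distribution $\mu$ is a PageRank vector of layer 1, and we call $\mu_i$ the influence of agent $i$.

\begin{assumption}[No dominant agent]\label{as:1}
$\kappa\to0$.
\end{assumption}

Equivalently, the largest entry of $uLK^s$ tends to zero for each fixed $s\geq0$. This holds if $\A_1$ is doubly stochastic, or if each agent has at most $n^{o(1)}$ listeners on layer 1, whatever the weights. It also holds if the population is split evenly among leaders of layer 1 whose number tends to infinity arbitrarily slowly. The next assumption is used only for the exact formula.

\begin{assumption}\label{as:2}
$\kappa\leq n^{-1+o(1)}$ and $\frac1n\sum_{v,i}H_{vi}\log^2H_{vi}=O(1)$.
\end{assumption}

The second condition holds if each agent has at most a constant number $\Delta$ of neighbors on layer 1. Indeed, for every $s$, the entries below $e^{-x}$ in a row of $H$ sum to at most $(1-\theta)^s+s\Delta^{ps}e^{-x}$, which is exponentially small in $x$ for a suitable $s$. The first condition holds, for example, if $\A_1$ is doubly stochastic, if it is equal-neighbor averaging on an undirected graph of bounded degree, or if its weakly connected components have size $n^{o(1)}$.

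\section{Convergence of the Opinion Profile}\label{sec:conv}

We begin with an estimate that holds in every dimension and allows any dependence within a row.

\begin{lemma}\label{lem:det}
Let $X$ be a complex $n\times n$ matrix with i.i.d.\ centered rows $X_i$ and $\E\|X_1\|_2^2\leq\beta<1$. Then
\[
\E\det(I-X)=1,\qquad \E|\det(I-X)|^2\leq(1-\beta)^{-1}.
\]
For a deterministic row $y$, we can write $y\adj(I-X)=\sum_SF_S$, where $S$ ranges over sets of rows, $F_S$ is linear in each row of $S$ and does not involve the others, and
\begin{equation}\label{eq:level}
\sum_{|S|=k}\E\|F_S\|_2^2\leq(k+1)\beta^k\|y\|_2^2 .
\end{equation}
In particular, $\E\|y\adj(I-X)\|_2^2\leq(1-\beta)^{-2}\|y\|_2^2$.
\end{lemma}

\begin{proof}
Let $\Gamma_{jl}=\E X_{1j}\overline{X_{1l}}$, and let $\Delta_k(\cdot)$ be the sum of the principal minors of order $k$. Since $\Gamma$ is positive semidefinite with trace at most $\beta$, we have $k!\,\Delta_k(\Gamma)\leq\beta^k$. For index sets $S,J,J'$ of size $k$, expanding both determinants gives
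\begin{equation}\label{eq:minor}
\E\big[\det X_{S,J}\,\overline{\det X_{S,J'}}\big]=k!\det\Gamma_{J,J'}.
\end{equation}
Multilinear functions of different sets of rows are orthogonal. The first two claims therefore follow from $\det(I-X)=\sum_S(-1)^{|S|}\det X_{S,S}$.

Entry $j$ of $y\adj(I-X)$ is the determinant of $I-X$ with row $j$ replaced by $y$. Expand it in the other rows. Then $F_S(j)=0$ for $j\in S$. For $j\notin S$, it is, up to sign, the determinant with rows $y$ and $X_i$, $i\in S$, restricted to the columns $J=S\cup\{j\}$. Expanding along $y$ and using \eqref{eq:minor},
\[
\E|F_S(j)|^2=k!\,\frac{\partial}{\partial s}\det(\Gamma+s\,y^\top\bar y)_{J,J}\Big|_{s=0}.
\]
Each $J$ arises from $k+1$ pairs $(S,j)$. Hence the left side of \eqref{eq:level} is $(k+1)!$ times the derivative of $\Delta_{k+1}(\Gamma+s\,y^\top\bar y)$ at zero. In an orthonormal eigenbasis of $\Gamma$, this derivative is seen to be at most $\|y\|_2^2\Delta_k(\Gamma)$. This proves \eqref{eq:level}, and summing over $k$ gives the last claim.
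\end{proof}

For complex $a,b$ with $|a|<1$, put
\[
M_a=L(I-aK)^{-1},\qquad X=X(a,b)=b\Rt M_a,\qquad q(a,b)=\det(I-X).
\]
Then
\begin{equation}\label{eq:factor}
I-aK-b\Rt L=(I-X)(I-aK).
\end{equation}
Every row of $M_a$ has $\ell^1$ norm, and hence Euclidean norm, at most $1/(1-|a|)$. A row of $\Rt M_a$ is the centered average of $d$ independent uniformly chosen rows of $M_a$. Thus Lemma~\ref{lem:det} applies with
\begin{equation}\label{eq:beta}
\beta=\frac{|b|^2}{d(1-|a|)^2}\qquad\text{on the domain}\qquad\Omega=\Big\{(a,b):|a|+\frac{|b|}{\sqrt d}<1\Big\}.
\end{equation}

\begin{lemma}\label{lem:zero}
Under Assumption~\ref{as:1}, for every compact $\Omega_0\subset\Omega$, the random variable $1/\min_{\Omega_0}|q|$ is bounded in probability.
\end{lemma}

\begin{proof}
(a) \emph{Rows.} Fix $a$, and let $\alpha=|a|<1$ and $Y=(1-\alpha)\Rt M_a$. The entries of $(1-\alpha)M_a$ are dominated in modulus by those of the stochastic matrix $(1-\alpha)M_\alpha$. Let $m$ be the average row of the latter. By the equivalent form of Assumption~\ref{as:1}, $\kappa':=\max_jm_j\to0$. A row $\xi$ of $Y$ satisfies
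\[
\|\xi\|_1\leq2,\qquad \E|\xi(j)|\leq2m_j,\qquad\E\|\xi\|_2^2\leq1/d .
\]
Moreover $|\xi|\leq m+\frac1d\sum_{l=1}^d\zeta_l$ entrywise, where the $\zeta_l$ are independent random distributions with mean $m$. In the squared Euclidean norm of the right side, the terms $d^{-2}\|\zeta_l\|_2^2$ sum to at most $1/d$. The other terms are non-negative and have total mean $O(\kappa')$. Since $\|\xi\|_2\leq2$, it follows that
\begin{equation}\label{eq:rowmom}
\E\|\xi\|_2^s\leq d^{-s/2}+o(1)\qquad\text{for each fixed }s\geq2.
\end{equation}

(b) \emph{Traces.} We claim that, for fixed $k$,
\begin{equation}\label{eq:trace}
\limsup_n\E|\tr Y^k|\leq2k\,d^{-k/2}.
\end{equation}
Group the terms $Y_{i_1i_2}\cdots Y_{i_ki_1}$ by the pattern of equalities among the indices. There are boundedly many patterns. Each defines a strongly connected digraph whose arcs $x\to x'$ have multiplicities $s_{xx'}\geq1$ with sum $k$. Attach an independent copy $\xi^x$ of $\xi$ to each vertex. The rows of $Y$ are i.i.d., so the expected sum of the moduli of the terms with this pattern is at most
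\begin{equation}\label{eq:pattern}
\E\prod_{x'}\Big(\sum_{j=1}^n\ \prod_{x:\,x\to x'}|\xi^x(j)|^{s_{xx'}}\Big).
\end{equation}
If some vertex has two distinct in-neighbors, then \eqref{eq:pattern} is at most $2^{k-2}\sum_j(2m_j)^2\leq2^k\kappa'$. Otherwise the digraph is a cycle traversed $s$ times, where $s$ divides $k$. There are fewer than $k$ such patterns with $s\geq2$. For each of them, \eqref{eq:pattern} equals $(\E\|\xi\|_s^s)^{k/s}\leq d^{-k/2}+o(1)$ by \eqref{eq:rowmom}.

It remains to bound the sum $Z$ of the terms with distinct indices. Terms with different index sets are orthogonal. Two orderings of the same set, with cyclic successor maps $\phi$ and $\phi'$, contribute $\prod_i\Gamma_{\phi(i)\phi'(i)}$ to $\E|Z|^2$, where $\Gamma$ is the covariance of $\xi$. The $k$ reorderings with $\phi'=\phi$ contribute at most $k(\tr\Gamma)^k\leq kd^{-k}$ in total.

For the others, let $W_{jl}=\E|\xi(j)||\xi(l)|$. This matrix is positive semidefinite, with trace at most one and row sums at most $4\kappa'$. Hence $\tr W^s\leq(4\kappa')^{s-1}$. After summation over the indices, a reordering with $\phi'\neq\phi$ contributes at most $\prod_c\tr W^{|c|}$, where $c$ ranges over the cycles of $\phi'\phi^{-1}$. This is $o(1)$, because some cycle has length at least two. Thus $\E|Z|^2\leq kd^{-k}+o(1)$, and \eqref{eq:trace} follows.

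(c) \emph{Limits of $q$.} By Lemma~\ref{lem:det}, $\E|q|^2$ is bounded on compact subsets of $\Omega$, uniformly in $n$. The mean value inequality and Montel's theorem show that the laws of $q$ are tight in the space of holomorphic functions on $\Omega$. It suffices to prove that every subsequential limit $q_\infty$ almost surely has no zero.

We have $q_\infty(a,0)=1$, so for small $b$ we may write $q_\infty=\exp(-\sum_{k\geq1}c_k(a)b^k/k)$. Each $c_k$ is a fixed polynomial in the Taylor coefficients of $q_\infty$ in $b$. It is therefore holomorphic for $|a|<1$, and $c_k(a)$ is the limit in law of $\tr(\Rt M_a)^k$. By \eqref{eq:trace} and Fatou's lemma, $\E|c_k(a)|\leq2k(\sqrt d(1-|a|))^{-k}$. For $\alpha<\alpha'<1$, Cauchy's formula now gives
\[
\E\max_{|a|\leq\alpha}|c_k(a)|\leq\frac{2k}{\alpha'-\alpha}\big(\sqrt d\,(1-\alpha')\big)^{-k}.
\]
Almost surely, the series thus converges locally uniformly on all of $\Omega$. The exponential representation then holds on $\Omega$, and $q_\infty$ has no zero.
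\end{proof}

\begin{theorem}\label{thm:gap}
Under Assumption~\ref{as:1}, for every $\eta>0$, w.h.p.\ $C$ is SIA and
\[
\lambda_2(C)\leq1-\theta+\frac{\theta}{\sqrt d}+\eta .
\]
\end{theorem}

\begin{proof}
Suppose $yC=\lambda y$, where $y\neq0$ has zero sum and $|\lambda|$ exceeds the stated bound. Then $(a,b)=((1-\theta)/\lambda,\theta/\lambda)$ lies in a fixed compact subset of $\Omega$, and $y(I-aK-b\Rt L)=0$. By \eqref{eq:factor}, $q(a,b)=0$. Lemma~\ref{lem:zero} excludes this w.h.p. For small $\eta$ the bound is less than one.
\end{proof}

Assumption~\ref{as:1} cannot be dropped when $p\geq2$. Split the agents into two halves, and let all members of each half listen on layer 1 only to one fixed member of that half. With probability $4^{-d}$, both distinguished agents fill all their slots from their own halves. Both are then absorbing states of $C$, and consensus fails. A weaker conclusion does survive without the assumption.

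\begin{Proposition}
If every closed communication class of layer 1 is aperiodic, then for every $n$ the matrix $C$ is SIA with probability at least $1-1/d$.
\end{Proposition}

\begin{proof}
At $(a,b)=(1-\theta,\theta)$ we have $\beta=1/d$. Lemma~\ref{lem:det} and the Cauchy--Schwarz inequality give $\PP(q\neq0)\geq|\E q|^2/\E|q|^2\geq1-1/d$. If $q\neq0$, then the eigenvalue one of $C$ is simple, so $C$ has one closed class. As $C\geq(1-\theta)\A_1^p$, this class contains a closed class of layer 1, on which $\A_1^p$ is primitive. It is therefore aperiodic.
\end{proof}

\section{Convergence Rate}\label{sec:rate}

The matrix $C$ may be far from normal, so we bound its powers directly. In this section $t$ counts rounds. The second variable of $q$ lets us count jumps separately from rounds, which is what yields sharp constants.

Fix $\eta\in(0,1)$ and put $\omega=d^{-\eta\theta/4}$. Let $\mathbb T\subset\Omega$ be the torus $|a|=(1-\theta)\omega$, $|b|=\theta\sqrt d\,\omega$, with its uniform probability measure. Define a random seminorm on rows by
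\[
N(y)^2=\int_{\mathbb T}\big\|y(I-aK)^{-1}\adj(I-X)\big\|_2^2 .
\]

\begin{lemma}\label{lem:power}
There are constants $c,c_0>0$, depending only on $d,\theta,\eta$, with the following properties.
\begin{enumerate}
\item For deterministic $y$, with $|y|$ taken entrywise,
\[
\E N(y)^2\leq c\,\big\||y|(I-(1-\theta)\omega K)^{-1}\big\|_2^2\leq c\,\theta^{-2}\|y\|_1^2,\qquad
\E N(y\Rt L)^2\leq c\|y\|_2^2 .
\]
\item Under Assumption~\ref{as:1}, w.h.p., for all $t$ and all $y$ with zero sum,
\begin{equation}\label{eq:power}
\|yC^t\|_1\leq\|y\|_1e^{-c_0t}+4\sqrt n\,(\log n)\,d^{-(1-\eta)\theta t/2}N(y).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mathbb T$, the number $\beta$ in \eqref{eq:beta} is a constant less than one. Part 1 follows from Lemma~\ref{lem:det} and the identity
\[
b\,y\Rt M_a\adj(I-X)=yX\adj(I-X)=y\adj(I-X)-qy .
\]

For part 2, let $W_{t,k}$ be the sum of all products of $t-k$ factors $K$ and $k$ factors $\A_2L$. Then $C^t=\sum_k(1-\theta)^{t-k}\theta^kW_{t,k}$. Since $y$ has zero sum, $yW_{t,k}$ is the coefficient of $a^{t-k}b^k$ in
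\[
y(I-aK-b\Rt L)^{-1}=y(I-aK)^{-1}\adj(I-X)/q .
\]
By Lemma~\ref{lem:zero}, w.h.p.\ $|q|\geq1/\log n$ on the closed polydisc bounded by $\mathbb T$. Cauchy's formula then gives
\[
(1-\theta)^{t-k}\theta^k\|yW_{t,k}\|_2\leq(\log n)\,N(y)\,\omega^{-t}d^{-k/2}.
\]
Summing over $k\geq(1-\eta/2)\theta t$ and using $\|\cdot\|_1\leq\sqrt n\|\cdot\|_2$ gives the second term of \eqref{eq:power}. For smaller $k$ we use $\|yW_{t,k}\|_1\leq\binom tk\|y\|_1$ and Hoeffding's inequality.
\end{proof}

By part 1 and a union bound, w.h.p.\ $N(\e_i-\e_1)\leq n$ for all $i$. Hence, under Assumption~\ref{as:1}, there is a deterministic $t_*=O(\log n)$ such that w.h.p.
\begin{equation}\label{eq:crude}
\max_i\|\e_iC^{t_*}-\pi\|_1\leq1/n .
\end{equation}
This union bound loses a constant factor in time. The next lemma passes from typical agents to all agents without that loss.

Given a horizon $t$, let $D(v)=\TV(\e_vLC^t,\pi)$, with $D=1$ if $C$ is not SIA. Let $f_\sigma(v)$ be the probability, given $g$, that the walk launched at $v$ uses slot $\sigma$ within $t$ rounds. A bar denotes the average over $v$. For $\gamma>0$, call $\sigma$ \emph{heavy} if $\bar f_\sigma+\mu_{o(\sigma)}>n^{-\gamma}$. Whether $\sigma$ is heavy does not depend on $g(\sigma)$. Since $\sum_\sigma f_\sigma(v)\leq t$, there are at most $(t+d)n^\gamma$ heavy slots.

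\begin{lemma}\label{lem:worst}
Let Assumption~\ref{as:1} hold, let $t=t(n)$ be deterministic, and fix $\gamma>0$. Suppose that $\bar D$ and the maximum of $D(g(\sigma))$ over heavy slots (zero if there are none) tend to zero in probability. Then, for every $\varepsilon\in(0,1)$, w.h.p.\ $\tau_\varepsilon\leq t+\lceil\sqrt{\log n}\,\rceil$.
\end{lemma}

\begin{proof}
We prove the bound for $\tau_{4\varepsilon}$ with $\varepsilon<1/4$. Call $\sigma$ \emph{bad} if $D(g(\sigma))>3\varepsilon$, and \emph{good} otherwise. Choose $\delta_n\to0$ so that the event
\[
\mathcal E=\{C\text{ is SIA},\ \bar D\leq\varepsilon\delta_n,\text{ all heavy slots are good}\}
\]
holds w.h.p. Put $\delta_n'=\delta_n+dn^{-\gamma}(\log n)/\varepsilon$.

(a) \emph{Many given slots are rarely all bad.} We claim that, for large $n$ and every set $B$ of at most $d\log n$ slots,
\begin{equation}\label{eq:allbad}
\PP(\mathcal E\text{ holds and all slots of }B\text{ are bad}\mid g\text{ outside }B)\leq(\delta_n')^{|B|}.
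\end{equation}
Fix $g$ outside $B$. We may assume that some completion $g^*$ realizes the event, and we fix one. Stars refer to this completion. Let $f_B(v)$ be the probability that the walk launched at $v$ uses a slot of $B$ within $t$ rounds. It is the same for all completions. No slot of $B$ is heavy under $g^*$, so $\bar f_B\leq|B|n^{-\gamma}$.

Let $g\in\mathcal E$ be any completion. The two walks can be coupled until they use $B$. Averaging the triangle inequality over $v$ gives $\TV(\pi,\pi^*)\leq\bar D+\bar f_B+\bar D^*\leq\varepsilon$. Therefore
\[
D(v)\leq f_B(v)+D^*(v)+\varepsilon\qquad\text{for all }v.
\]
A bad slot of $B$ must thus be filled from the set $\{v:f_B(v)>\varepsilon\text{ or }D^*(v)>\varepsilon\}$. This set is fixed and has at most $\delta_n'n$ elements, which proves \eqref{eq:allbad}.

(b) \emph{An auxiliary digraph.} Given $g$, draw for each slot an independent agent $j(\sigma)$ with law $\e_{g(\sigma)}H$. Unconditionally the pairs $(g(\sigma),j(\sigma))$ are i.i.d., and $j(\sigma)$ has law $\mu$. We can generate the slots used by the walk as follows: after the first use of $\sigma$ the next jump is made from $j(\sigma)$, and after later uses we draw afresh.

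Let $m=\lceil2/\gamma\rceil$. Let $\mathcal C$ be the event that some non-empty set of at most $m$ agents contains $j(\sigma)$ for all its slots $\sigma$. In a minimal such set every agent is hit by a slot of the set, and some agent is hit twice because $d\geq2$. Summing over the agents and the patterns gives $\PP(\mathcal C)\leq\sum_{k\leq m}k^{dk}\kappa\to0$.

(c) \emph{Exploration.} Call agent $i$ \emph{small} if $\mu_i\leq n^{-\gamma}$, and \emph{large} otherwise. The slots of large agents are heavy. Let $\ell=\lceil\log_d\log n\rceil$ and fix a small agent $x$. Its slots form generation 1. For $k<\ell$, reveal $(g(\sigma),j(\sigma))$ for the slots of generation $k$, one at a time.
\begin{itemize}
\item If $j(\sigma)$ is a small agent not yet met, its slots become the children of $\sigma$.
\item If it is a small agent already met (including $x$), call $\sigma$ a \emph{collision}.
\item If it is large, give $\sigma$ no children.
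\end{itemize}
This builds a tree with root $x$ in which each inner node has $d$ children. Its leaves are the collisions, the slots leading to large agents, and the unrevealed slots of generation $\ell$.

Let $\mathcal F_x$ be the event that there are at least $m$ collisions or at least $\frac12d^{\ell-m}$ bad slots in generation $\ell$. Only $O(\log n)$ slots are revealed, and each is a collision with conditional probability $O(n^{-\gamma}\log n)$. Applying \eqref{eq:allbad}, given the exploration, to the subsets of generation $\ell$, we get
\[
\PP(\mathcal E\cap\mathcal F_x)\leq O(n^{-\gamma}\log^2n)^m+2^{d^\ell}(\delta_n')^{d^{\ell-m}/2}=o(1/n).
\]
By Markov's inequality, w.h.p.\ $g\in\mathcal E$ and $\PP(\mathcal C\cup\mathcal F_x\mid g)\leq1/2$ for all small $x$. Fix such a $g$.

(d) \emph{Reaching a good slot.} Suppose that neither $\mathcal C$ nor $\mathcal F_x$ occurs. Some leaf is not a collision. Otherwise the tree would have fewer than $m$ leaves, hence fewer than $m$ inner nodes, and the agents met would witness $\mathcal C$.

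In a tree of this kind with $k$ collisions and some other leaf, a uniformly random descent ends at a non-collision with probability at least $d^{-k}$. This is clear if $k=0$, or if some branch at the root has no collision. Otherwise every branch has at most $k-1$ collisions, and we apply induction to a branch with a non-collision leaf.

Bad slots of generation $\ell$ carry probability less than $\frac12d^{-m}$, and the slots of large agents are good. Averaging over $j$, a walk that jumps from $x$ therefore uses a good slot within $\ell$ jumps with probability at least $\frac14d^{-m}$. For large $x$ this is trivial.

In $s=\lceil\sqrt{\log n}\,\rceil$ rounds the walk makes at least $\theta s/2$ jumps with probability $1-o(1)$, and $s/\ell\to\infty$. So it uses a good slot within $s$ rounds with probability $1-o(1)$, uniformly in its starting point. Given the first such use, its law at time $s+t$ is within $3\varepsilon$ of $\pi$. Hence $\tau_{4\varepsilon}\leq s+t$.
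\end{proof}

\begin{theorem}\label{thm:time}
Under Assumption~\ref{as:1}, for all $\varepsilon\in(0,1)$ and $\delta>0$, w.h.p.
\[
T_\varepsilon\leq(1+\delta)\,\frac{p\log n}{\theta\log d}.
\]
\end{theorem}

\begin{proof}
Let $t=\lceil(1+\delta/2)\log n/(\theta\log d)\rceil$, and choose $\eta$ with $(1-\eta)(1+\delta/2)>1$. By \eqref{eq:power} there is $\gamma>0$ such that w.h.p.
\begin{equation}\label{eq:poly}
\|yC^t\|_1\leq n^{-3\gamma}(1+N(y))\quad\text{for all $y$ with zero sum and }\|y\|_1\leq2 .
\end{equation}
By \eqref{eq:Ttau}, it suffices to check the two hypotheses of Lemma~\ref{lem:worst}.

(a) \emph{Typical launches.} We have $wC-w=(1-\theta)(wK-w)+\theta w\Rt L$, so $\E N(wC-w)^2=O(1)$. Telescoping and \eqref{eq:crude} give, w.h.p.,
\[
\|wC^t-\pi\|_1\leq t_*\|(wC-w)C^t\|_1+1/n ,
\]
which tends to zero in probability. Also $\E N(\e_vL-w)^2=O(1)$ uniformly in $v$. By \eqref{eq:poly}, $\bar D\to0$ in probability.

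(b) \emph{Heavy slots.} It is now enough to show that w.h.p.\ $N(\e_{g(\sigma)}L-w)\leq n^{2\gamma}$ for all heavy $\sigma$. Put $z_v=(\e_v-u)M_a$. Regard
\[
F:(v,a,b)\mapsto z_v\adj(I-X)
\]
as a random element of the Hilbert space $L^2(\{1,\ldots,n\}\times\mathbb T;\mathbb C^n)$, with uniform measure. Let $\E_\sigma$ denote averaging over $g(\sigma)$ alone.

Row $i$ of $X$ is $\frac bd\sum_{o(\sigma)=i}z_{g(\sigma)}$. Let $X^\sigma$ be $X$ with the term of $\sigma$ deleted. The adjugate is affine in each row, so $\E_\sigma\adj(I-X)=\adj(I-X^\sigma)$. Furthermore,
\[
z_{g(\sigma)}\adj(I-X)=z_{g(\sigma)}\adj(I-X^\sigma).
\]
Indeed, each entry on the left is a determinant with one row replaced by $z_{g(\sigma)}$. Either that row is row $o(\sigma)$, or a row operation removes the term of $\sigma$. Consequently
\begin{equation}\label{eq:cavity}
\E_\sigma N(\e_{g(\sigma)}L-w)^2=\|\E_\sigma F\|^2 .
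\end{equation}

Expand $F=\sum_SF_S$ as in Lemma~\ref{lem:det}. Each $F_S$ is a sum of orthogonal terms involving exactly $|S|$ slots, and $F-\E_\sigma F$ collects the terms that involve $\sigma$. By \eqref{eq:level},
\[
\E\max_\sigma\|\E_\sigma F\|^2\leq2\,\E\|F\|^2+2\sum_\sigma\E\|F-\E_\sigma F\|^2=2\sum_S(1+|S|)\,\E\|F_S\|^2=O(1).
\]
The event that $\sigma$ is heavy and $\|\E_\sigma F\|^2\leq n^\gamma$ does not depend on $g(\sigma)$. By \eqref{eq:cavity} and Markov's inequality, the probability that some heavy slot has $N(\e_{g(\sigma)}L-w)>n^{2\gamma}$ is at most $O(n^{-\gamma})+(t+d)n^\gamma\cdot n^{-3\gamma}\to0$.
\end{proof}

For $\A_1=I$ we have $H=I$, Assumption~\ref{as:2} holds, and $h=\log d$. The next theorem therefore shows that the constant in Theorem~\ref{thm:time} cannot be lowered.

\begin{theorem}\label{thm:entropy}
Under Assumption~\ref{as:2}, for every $\varepsilon\in(0,1)$,
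\[
\frac{\theta h}{p\log n}\,T_\varepsilon\longrightarrow1\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Note that $\log d\leq h=O(1)$. Fix a small $\delta>0$. Unless we condition on $g$, probabilities refer jointly to $g$ and the walks, and $g(\sigma)$ is revealed when $\sigma$ is first used. All horizons below are $O(\log n)$.

(a) \emph{Two facts about walks.} Launch a walk at a uniform $v_0$. Let $\sigma_l$ be the $l$th slot it uses, $i_l=o(\sigma_l)$ and $v_l=g(\sigma_l)$. Up to the first repetition among the $i_l$, the pairs $(v_{l-1},i_l)$ can be coupled with i.i.d.\ pairs of law $H_{vi}/n$. A repetition among $k$ jumps has probability at most $k^2\kappa$. The same holds for $k$ jumps in total of two independently launched walks.

Given $g$ and $v_0$, the sequence $\sigma_1,\ldots,\sigma_k$ has probability $\prod_{l\leq k}(H_{v_{l-1}i_l}/d)$, which we call its \emph{weight}. By Chebyshev's inequality, for $k=O(\log n)$, w.h.p.
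\begin{equation}\label{eq:lln}
-\log(\text{weight of }\sigma_1,\ldots,\sigma_k)=kh+o(\log n).
\end{equation}

Next, suppose that some slots have been revealed and that a set $B$ of agents is determined by what is known. Call a launch \emph{fresh} if it is at a new uniform point or comes from a slot outside the revealed ones. Then
\begin{equation}\label{eq:fresh}
\PP(\text{one of the next $t$ launches is fresh and followed by a jump from }B)\leq t^2\kappa|B|.
\end{equation}
Indeed, at most $t$ such launch points $v$ are drawn, each is used at most $t$ times, and each has $\E\sum_{i\in B}H_{vi}\leq\kappa|B|$.

(b) \emph{Spread distributions converge at once.} Let $s_0=\lceil4\delta\log n/(\theta\log d)\rceil$. By \eqref{eq:power} with $\eta=1/2$, there is $c_1>0$ such that w.h.p.
\begin{equation}\label{eq:short}
\|yC^{s_0}\|_1\leq\|y\|_1n^{-c_1}+4n^{1/2-\delta}(\log n)N(y)\qquad\text{for all $y$ with zero sum.}
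\end{equation}
From $\mu=\theta w+(1-\theta)\mu K$ we obtain
\[
\theta w\leq\mu,\qquad\mu(I-(1-\theta)\omega K)^{-1}\leq\frac{\mu}{1-\omega},\qquad\mu C-\mu=\theta\mu\Rt L .
\]
Since $\|\mu\|_2^2\leq\kappa$, Lemma~\ref{lem:power} gives $\E N(w-\mu)^2+\E N(\mu C-\mu)^2=O(\kappa)$. By \eqref{eq:crude}, w.h.p.
\[
\|wC^{s_0}-\pi\|_1\leq\|(w-\mu)C^{s_0}\|_1+t_*\|(\mu C-\mu)C^{s_0}\|_1+1/n .
\]
Hence \eqref{eq:short} yields
\begin{equation}\label{eq:wmix}
\TV(wC^{s_0},\pi)\to0\quad\text{in probability.}
\end{equation}

(c) \emph{Lower bound.} Let $t=\lfloor(1-3\delta)\log n/(\theta h)\rfloor$ and $k=\lfloor(1-2\delta)\log n/h\rfloor$. For small $\delta$ we have $t\geq s_0$. Consider the slot sequences from $v_0$ with length at most $k$ and weight at least $n^{-1+\delta}$. Let $S$ be the set of owners of their last slots, so that $|S|\leq kn^{1-\delta}$. W.h.p.\ the walk makes fewer than $k$ jumps in $t$ rounds. By \eqref{eq:lln}, its first jump after round $t$ is w.h.p.\ made from $S$.

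For an independent walk with initial law $w$, let $\psi$ be the law, given $g$, of the agent making this jump. By (a), $\E\|\psi\|_2^2\leq4(t+1)^2\kappa$. Thus $\psi(S)\leq|S|^{1/2}\|\psi\|_2\to0$ in probability. It follows that $\TV(\e_{v_0}LC^t,wC^t)\to1$ in probability. By \eqref{eq:wmix} and convexity, $\tau_\varepsilon>t$ w.h.p.

(d) \emph{The walk reaches an unlikely slot.} For the upper bound, redefine
\[
k=\lceil(1+\delta)\log n/h\rceil,\qquad t_0=\lceil(1+2\delta)\log n/(\theta h)\rceil,\qquad t=t_0+s_0 .
\]
W.h.p.\ the walk makes at least $k$ jumps in $t_0$ rounds. We claim that w.h.p.
\begin{equation}\label{eq:unlikely}
f_{\sigma_k}(v_0)<n^{-1+\delta}.
\end{equation}
Let $Z$ be the sum of $H_{v_li_{l'}}$ over $0\leq l<k$ and $1\leq l'\leq k$ with $l'\neq l+1$. For i.i.d.\ pairs, $\E Z\leq k^2\kappa$. So w.h.p.\ the $i_l$ are distinct, the weight is at most $1/n$, and $Z\leq n^{-1+\delta/2}$.

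Condition on such a sequence and launch a second walk at $v_0$. To use $\sigma_k$, it must either begin with $\sigma_1,\ldots,\sigma_k$, or enter this list out of order after a launch at some $v_l$, or enter it after a fresh launch. By \eqref{eq:fresh}, the conditional mean of $f_{\sigma_k}(v_0)$ is at most $1/n+tZ+t^2k\kappa=o(n^{-1+\delta})$. Markov's inequality gives \eqref{eq:unlikely}.

(e) \emph{Exploration and resampling.} Given $v_0$, we grow a set $B$ of agents, starting from the empty set. For $i\notin B$, let $\nu_s(i)$ be the probability, given $g$, that the walk launched at $v_0$ first jumps from outside $B$ in round $s$, and does so from $i$. Put $\nu=\sum_{s\leq t_0}\nu_s$. These vectors depend on $g$ only through the slots of $B$. While some $i\notin B$ has $\nu(i)\geq dn^{-1+\delta}$, add the first such $i$ to $B$, reveal its slots, and recompute.

At the end, $\|\nu_s\|_2^2\leq dn^{-1+\delta}$ for all $s\leq t_0$. Every slot $\sigma$ of $B$ has $f_\sigma(v_0)\geq n^{-1+\delta}$. Hence $|B|\leq tn^{1-\delta}$, and \eqref{eq:unlikely} shows that $\|\nu\|_1\to1$ in probability.

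Obtain $g'$ from $g$ by refilling the slots of $B$ independently, and mark its objects with primes. Given the exploration, the values of $g'$ are i.i.d.\ uniform. Consider the walk that follows $g$ until it first jumps from outside $B$, and $g'$ from then on. Up to a remainder of mass $1-\|\nu\|_1$, its law at time $t$ is
\[
\sum_{s\leq t_0}\nu_s\Rt'L(C')^{t-s}+\sum_{s\leq t_0}\|\nu_s\|_1\,w(C')^{t-s}.
\]
Lemma~\ref{lem:power} gives $\E\sum_sN'(\nu_s\Rt'L)=O(t_0n^{(\delta-1)/2})$. Since $t-s\geq s_0$, the first sum tends to zero in $\ell^1$ in probability, by \eqref{eq:short}. By \eqref{eq:wmix}, the second is within $o(1)$ of $\pi'$ in probability.

This walk agrees with the true walk unless it later jumps from $B$. By \eqref{eq:fresh} for $g'$, that event has probability at most $t^3\kappa n^{1-\delta}\to0$. The same coupling shows that $\TV(wC^{s_0},w(C')^{s_0})\to0$ in probability, so $\TV(\pi,\pi')\to0$ in probability by \eqref{eq:wmix}. Altogether $D(v_0)\to0$ in probability. As $v_0$ is uniform and $D\leq1$, we get $\E\bar D\to0$.

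(f) \emph{All agents.} The sum $\sum_\sigma\bar f_\sigma^2$ is the expected number, given $g$, of slots used by both of two independently launched walks within $t$ rounds. By (a), its mean is at most $4t^3\kappa$. For $\gamma=1/4$ there is thus w.h.p.\ no heavy slot. Lemma~\ref{lem:worst} gives $\tau_\varepsilon\leq(1+O(\delta))\log n/(\theta h)$ w.h.p. Since $\delta$ is arbitrary, (c) and \eqref{eq:Ttau} complete the proof.
\end{proof}

\section{Leaders and Bidirectional Interactions}\label{sec:leader}

\subsection{Leaders}

As in the paired experiments of \cite{talebi}, we make agent $r$ a leader by replacing row $r$ of both $\A_1$ and $\A_2$ with $\e_r$. Let $C^{(r)}$ and $T_\varepsilon^{(r)}$ refer to the resulting network.

\begin{theorem}\label{thm:leader}
Under Assumption~\ref{as:1}, for all $\varepsilon,\delta\in(0,1)$ there is $c>0$ such that, w.h.p., all but at most $2\delta n$ agents $r$ satisfy
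\[
T^{(r)}_\varepsilon\geq cn,\qquad\frac{T^{(r)}_\varepsilon}{T_\varepsilon}\geq\frac{cn}{\log n},\qquad\lambda_2(C^{(r)})\geq1-\frac1{cn}.
\]
\end{theorem}

\begin{proof}
A row of $A(t)\cdots A(1)$ is the law of a chain after $t$ steps. In the leader variant this chain is stopped at $r$. So $T^{(r)}_\varepsilon\leq t$ requires the chain started at agent 1 to visit $r$ with probability at least $1-\varepsilon$. It visits at most $t+1$ agents, so at most $(t+1)/(1-\varepsilon)$ agents $r$ qualify. This gives the first bound for all but $\delta n$ agents, and Theorem~\ref{thm:time} gives the second.

For the third, let $s=\lfloor\delta n/(100p)\rfloor$. Let $\varphi_r(i)$ be the probability that the chain started at $i$ visits $r$ during the $ps$ steps of $s$ rounds. As $\sum_r\varphi_r(i)\leq ps+1$, all but $\delta n$ agents $r$ have $\sum_i\pi_i\varphi_r(i)\leq1/64$ for large $n$. For such $r$, the set $S=\{i:\varphi_r(i)\leq1/8\}$ has $\pi(S)\geq7/8$ and does not contain $r$. Let $Q$ be $C^{(r)}$ without row and column $r$. By \eqref{eq:crude}, for $i\in S$,
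\[
\sum_{j\in S}[Q^s]_{ij}\geq\sum_{j\in S}[C^s]_{ij}-\varphi_r(i)\geq\tfrac12 .
\]
The spectral radius of $Q$, which equals $\lambda_2(C^{(r)})$, is therefore at least $2^{-1/s}$.
\end{proof}

\subsection{Bidirectional interactions}

By Theorem~\ref{thm:entropy}, the first-order effect of making layer 1 reciprocal is given by the change in $h$, provided both versions satisfy Assumption~\ref{as:2}. Both signs occur without a leader. Take $p=2$, $\theta=1/2$ and equal weights on neighbors, so that $H=\sum_{s\geq0}2^{-s-1}\A_1^{2s+1}$.

If layer 1 consists of disjoint directed cycles of length four, the non-zero entries in a row of $H$ are $2/3$ and $1/3$. With reciprocal links they are $1/2$ and $1/2$. The entropy rises, and consensus becomes faster.

If layer 1 is one directed cycle of length $n$, the entries tend to $2^{-s-1}$, $s\geq0$, and $h-\log d\to2\log2\approx1.386$. With reciprocal links, $H$ has Fourier symbol $\cos\phi/(2-\cos^2\phi)$. Its entries at the positions $\pm(2s+1)$ then tend to $\frac12(1-x)x^s$, where $x=3-2\sqrt2$. Hence
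\[
h-\log d\to\log2-\log(1-x)-\frac{x\log x}{1-x}\approx1.246 .
\]
The entropy falls, and consensus becomes slower.

\section{Conclusions}\label{sec:concl}

When no agent dominates the permanent layer, two frozen random contacts per agent, used periodically, give a spectral gap independent of the population size and consensus in logarithmic time. For the dynamics of \cite{talebi}, w.h.p.\ $\lambda_2(C)\leq\frac12(1+d^{-1/2})+o(1)$ and $T_\varepsilon\leq(4+o(1))\log_dn$, and the constant 4 is attained. A typical leader removes both the gap and the logarithmic time. The proofs of Theorems~\ref{thm:gap}--\ref{thm:entropy} use only that $K$ and $L$ in \eqref{eq:C} are stochastic. They therefore also cover any number of deterministic layers on a periodic schedule, with the random layer active once at the end of each period.

Two questions remain open. One is the exact limit of $\lambda_2(C)$ for a given first layer. The other is whether a comparable theorem holds when the random layer is bidirectional, in which case its rows are dependent and Lemma~\ref{lem:det} does not apply.

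\end{document}
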